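\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\wAcl}{\widetilde A_{\mathrm{cl}}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Probability of Instability of Linearized Data-Driven Controllers under Gaussian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the probability that Gaussian corruption of the training data causes a data-driven state-feedback controller to destabilize a discrete-time linear system with $n$ states and $m$ inputs. We work in the first-order model of Anguluri, Al Makdah, Katewa and Pasqualetti, where the error in the gain is linear in the corruption. Let $r$ be the size, in standard deviations, of the smallest destabilizing corruption. For $r\ge 2\sqrt m$, we prove that the probability of instability is at most $\min\{1,\,n\exp(-\int_{2\sqrt m}^{r}\sqrt{s^2-4m}\,ds)\}$, whatever the number of corrupted entries, their covariance, and the conditioning of the closed loop. When $n\ge 2m$, no bound in terms of $n$, $m$ and $r$ improves on this one by more than a factor $O(r^4)$. We also prove a lower bound for every instance. It has the same leading exponent, with $r$ replaced by the size of the smallest corruption that raises the spectral radius to a level $t>1$, and we show that such a margin is necessary. A version of the upper bound holds for the nonlinear design map, given a tail bound on its Taylor remainder.
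\end{abstract}

\section{Introduction}

A stabilizing feedback gain can be computed directly from recorded trajectories \citep{DT20}, and errors in the records then become errors in the gain. Recent studies document the sensitivity of such designs to noise \citep{ZBO24}, to gain perturbations \citep{LSC25}, and to deliberate poisoning \citep{DVAHB26}. For Gaussian errors, \citet{AAKP20} linearized the map from data to gain and bounded the probability of instability from both sides. Their upper bound uses the norm of the closed-loop perturbation, and their lower bound uses its trace. The two exponents can be arbitrarily far apart, and those authors ask for tighter bounds, in particular for an upper bound that behaves better in the state dimension.

Other available tools leave this gap open. Sharper matrix concentration inequalities \citep{BBvH23} improve the estimate of the norm, but a perturbation of large norm need not be destabilizing. Results on non-Hermitian spectra such as \citet{AK21} and \citet{Han25} assume independent entries or decaying correlations. The exact distance $r$ to instability is a real structured stability radius \citep{HP05,GGMO17,KP20}, known in structural engineering as the reliability index \citep{HL74}. Under regularity conditions it governs the small-noise limit for a fixed system \citep{Bre84}, but that limit gives no guarantee at a given noise level. The usual guarantee asks the whole noise vector to lie in the ball of radius $r$. It is informative only when $r^2$ is at least of the order of the number of independent errors in the gain, which can be $mn$ for $n$ states and $m$ inputs. Finally, plain Monte Carlo methods \citep{SR91,TCD13} need of order $1/\delta$ samples to certify a failure probability $\delta$.

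In this paper we show that, in the linearized Gaussian model, the stability radius controls the probability of instability uniformly over all systems. Let $r_t$ be the size, in standard deviations, of the smallest corruption that raises the closed-loop spectral radius to $t$. Theorem~\ref{thm:main} states that, for every $t>1$,
\[
\Big(\frac{t^2-1}{t^2+1}\Big)^{2m}\bQ(r_t)\;\le\;\bP[\text{instability}]\;\le\; n\exp\Big(-\int_0^{r_1}\sqrt{(s^2-4m)_+}\,ds\Big).
\]
In particular, $r_1\ge 2\sqrt m+\sqrt{2\log(n/\delta)}$ guarantees stability with probability at least $1-\delta$. For $n\ge2m$ and $r_1\ge2\sqrt m$, the upper bound, capped at one, is optimal in the worst case up to a factor $O(r_1^4)$. To our knowledge, no bound of this form was known. Its proof compares the expected number of unstable eigenvalues with the same quantity at higher noise levels, where it is still at most $n$. We also improve the convergence rate of \citet{AAKP20} for large noise, and account for the linearization error. Remark~\ref{rem:compare} says when the new bounds improve on the earlier ones, and corrects the condition number in the earlier upper bound.

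Our notation is as follows. The spectral radius is $\rho(\cdot)$, and a matrix is unstable if its spectral radius is at least one. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $\bQ(s)$ for the probability that a standard normal variable exceeds $s$, and $s_+=\max\{s,0\}$. We use the conventions $\inf\emptyset=\infty$ and $\bQ(\infty)=e^{-\infty}=0$.

\section{Problem Setup}\label{sec:setup}

We adopt the setting of \citet{AAKP20}. The plant is $x^+=Ax+Bu$, with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. An algorithm $F$ maps input data $U$ and state data $X$ to a gain $K=F(U,X)$, and $\Acl=A+BK$ is the nominal closed-loop matrix. The state data is then replaced by $X+Z$. We assume the following.
\begin{itemize}
\item[(A1)] The map $F$ is differentiable in $X$. Thus, if $z_1,\dots,z_d$ are the corrupted entries of $Z$,
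\begin{equation}\label{eq:taylor}
F(U,X+Z)=K+\sum_{i=1}^d z_iJ_i+R(Z),
\end{equation}
where the $J_i\in\R^{m\times n}$ are partial derivatives and $R(Z)$ is the remainder.
\item[(A2)] The vector $(z_1,\dots,z_d)$ is Gaussian with zero mean.
\end{itemize}
By (A2), we can write $\sum_iz_iJ_i=L(g)$, where $g\sim\mathcal N(0,I_d)$ and $L:\R^d\to\R^{m\times n}$ is linear. For independent entries with variances $\sigma_i^2$, we have $L(y)=\sum_iy_i\sigma_iJ_i$. As in \citet[Theorem 2]{AAKP20}, we study the first-order closed-loop matrix
\begin{equation}\label{eq:model}
\wAcl=\cA(g),\qquad\text{where}\qquad \cA(y)=\Acl+BL(y).
\end{equation}
The remainder returns in Corollary~\ref{cor:nonlinear}. The case of interest is $\rho(\Acl)<1$, but our bounds hold for every real triple $(\Acl,B,L)$. In particular, $\Acl$ need not be diagonalizable.

Our objective is to bound $\bP[\rho(\wAcl)\ge1]$ in terms of the radii
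\begin{equation}\label{eq:radius}
r_t=\inf\{\|y\| : y\in\R^d,\ \rho(\cA(y))\ge t\},\qquad t\ge1 .
\end{equation}
The infimum is attained when it is finite. The radii do not depend on the choice of state or input coordinates, and multiplying the noise by $\sigma$ divides them by $\sigma$.

\section{Robustness results in terms of the stability radius}\label{sec:results}

The exponent in our upper bound is
\begin{equation}\label{eq:psi}
\Psi_m(r)=\int_0^r\sqrt{(s^2-4m)_+}\,ds=\sup_{\tau>0}\Big\{\frac{r^2}{2}\tanh\tau-2m\tau\Big\}.
\end{equation}
Both expressions vanish for $r\le2\sqrt m$, and both equal $m(\sinh2\tau-2\tau)$ for $r=2\sqrt m\cosh\tau$ with $\tau\ge0$. For $r\ge2\sqrt m$,
\begin{equation}\label{eq:psibounds}
e^{-\Psi_m(r)}\le e^{-(r-2\sqrt m)^2/2}
\qquad\text{and}\qquad
e^{-\Psi_m(r)}\le\Big(\frac{er^2}{m}\Big)^{m}e^{-r^2/2}.
\end{equation}
The first estimate follows from $\sqrt{s^2-4m}\ge s-2\sqrt m$. The second reduces to $e^{-2\tau}\le2\log(1+e^{-2\tau})$.

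We begin with two lemmas, one for each bound. The first compares the expected number of solutions of a Gaussian system at different noise levels. Integral formulas for such counts were applied to eigenvalues by \citet{EKS94}, and were used by \citet{AW09b} to compare noncentered and centered polynomial systems. Inequality \eqref{eq:weighted} below is an averaged form of the restricted-range inequality of \citet{MS85}.

\begin{lemma}[Comparison across noise levels]\label{lem:compare}
Fix $\tau>0$. Let $\phi\in[0,2\pi)$ be independent of $g$, with the Poisson density $\frac1{2\pi}(1-e^{-2\tau})/|e^{i\phi}-e^{-\tau}|^2$, and let $\xi=\cos\phi/\cosh\tau$. Let $\Theta\subseteq\R^k$ be open, and let $P:\Theta\to\R^{k\times d}$ and $b:\Theta\to\R^k$ be smooth, with $P(\theta)$ of rank $k$ for all $\theta$. Let $N(y)$ be the number of solutions $\theta\in\Theta$ of $P(\theta)y=b(\theta)$. Then, for almost every $y$, all solutions are isolated. Further, if $N(y)=0$ whenever $\|y\|<r$, then
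\[
\bE[N(g)]\le\exp\Big(k\tau-\frac{r^2}2\tanh\tau\Big)\,\bE[N(g/\xi)].
\]
\end{lemma}

\begin{proof}
By the rank condition, $\{(y,\theta):P(\theta)y=b(\theta)\}$ is a smooth manifold of dimension $d$. Its projection to $y$ is critical exactly where the Jacobian of $P(\theta)y-b(\theta)$ with respect to $\theta$ is singular. By Sard's theorem, for almost every $y$ all solutions are nonsingular, and hence isolated.

We use the Kac--Rice formula \citep[Theorem 6.2]{AW09}. It states that, if $H:\Theta\to\R^k$ is a Gaussian field with $C^1$ paths, each $H(\theta)$ has a density $p_\theta$, and almost surely $H$ has no singular zero, then the expected number of zeros of $H$ is
\[
\int_\Theta \bE\big[\,|\det H'(\theta)|\ \big|\ H(\theta)=0\big]\,p_\theta(0)\,d\theta .
\]
For $s\ne0$, the field $H(\theta)=P(\theta)g-s\,b(\theta)$ satisfies these hypotheses and has $N(g/s)$ zeros. Let $v_\theta$ be the least-norm solution of $P(\theta)v=b(\theta)$, and let $\Pi_\theta$ be the orthogonal projection onto $\ker P(\theta)$. Since $N(v_\theta)\ge1$, we have $\|v_\theta\|\ge r$. The density at zero is
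\[
p_\theta(0)=c_\theta e^{-s^2\|v_\theta\|^2/2},\qquad c_\theta=\det\big(2\pi P(\theta)P(\theta)^{\mathsf T}\big)^{-1/2}.
\]
Given $H(\theta)=0$, the vector $g$ has the law of $sv_\theta+\Pi_\theta g$. Let $q_{\theta,g}(s)$ be the determinant of the matrix with columns
\[
\partial_jP(\theta)\,(sv_\theta+\Pi_\theta g)-s\,\partial_jb(\theta),\qquad j=1,\dots,k .
\]
Each column is affine in $s$, so $q_{\theta,g}$ is a polynomial of degree at most $k$. The formula becomes
\begin{equation}\label{eq:kacrice}
\bE[N(g/s)]=\int_\Theta c_\theta\,\bE\Big[|q_{\theta,g}(s)|\,e^{-s^2\|v_\theta\|^2/2}\Big]d\theta .
\end{equation}

Next, let $q$ be any nonzero polynomial of degree at most $k$. Then $f(\zeta)=\zeta^kq\big(\frac{\zeta+\zeta^{-1}}{2\cosh\tau}\big)$ is a polynomial with $f(e^{-\tau})=e^{-k\tau}q(1)$ and $|f(e^{i\phi})|=|q(\xi)|$. Subharmonicity of $\log|f|$ gives $\log|q(1)|\le k\tau+\bE\log|q(\xi)|$. The Poisson formula gives $\bE\cos2\phi=e^{-2\tau}$, so that $\bE\xi^2=(1+e^{-2\tau})/(2\cosh^2\tau)=1-\tanh\tau$. Therefore, for every $v\ge r$,
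\[
\log\big(|q(1)|e^{-v^2/2}\big)\le k\tau-\frac{v^2}2\tanh\tau+\bE\log\big(|q(\xi)|e^{-\xi^2v^2/2}\big).
\]
By Jensen's inequality,
\begin{equation}\label{eq:weighted}
|q(1)|e^{-v^2/2}\le\exp\Big(k\tau-\frac{r^2}2\tanh\tau\Big)\,\bE\big[|q(\xi)|e^{-\xi^2v^2/2}\big],
\end{equation}
and this also holds for $q=0$. Apply \eqref{eq:weighted} to the integrand of \eqref{eq:kacrice} at $s=1$. The law of $\xi$ does not depend on $\theta$ or $g$, and $\xi\ne0$ almost surely. Hence Tonelli's theorem and \eqref{eq:kacrice} at $s=\xi$ give the claim.
\end{proof}

The second lemma shows that one strictly unstable point forces a set of unstable points whose measure is bounded below independently of $n$. Remez inequalities are a standard route to such estimates; see \citet{Bru99} and \citet{CW01}. We will use the identity
\begin{equation}\label{eq:traces}
\limsup_{j\to\infty}|\tr M^j|^{1/j}=\rho(M).
\end{equation}
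It holds because $\sum_{j\ge0}w^j\tr M^j=\sum_l(1-\lambda_lw)^{-1}$ has a pole at the reciprocal of each nonzero eigenvalue $\lambda_l$ of $M$, and no other pole.

\begin{lemma}[Gaussian measure of the unstable set]\label{lem:remez}
Let $M:\R^{2m}\to\R^{n\times n}$ be affine, and let $\rho(M(y_0))\ge t>1$. Then, for $g\sim\mathcal N(0,I_{2m})$,
\[
\bP[\rho(M(g))\ge1]\ge\Big(\frac{t^2-1}{t^2+1}\Big)^{2m}\bQ(\|y_0\|).
\]
\end{lemma}

\begin{proof}
Let $c=\big(\frac{t^2-1}{t^2+1}\big)^2$ and $V=\{w:\rho(M(y_0+w))\ge1\}$. For a unit vector $\nu$, define $W_\nu=\{s\ge0:\sqrt s\,\nu\in V\cup(-V)\}$ and
\[
p_j(s)=\tr\big[M(y_0+\sqrt s\,\nu)^j\big]\;\tr\big[M(y_0-\sqrt s\,\nu)^j\big].
\]
The product is an even polynomial in $\sqrt s$, so $p_j$ is a real polynomial in $s$ of degree at most $j$. It satisfies $|p_j|\le n^2$ on $[0,\infty)\setminus W_\nu$.

The Remez inequality \citep[Theorem 5.1.1]{BE95} states the following. If a real polynomial of degree at most $j$ has modulus at most one on a subset of $[0,a]$ of measure $\ell>0$, then its modulus on $[0,a]$ is at most $\cosh j\alpha$, where $\alpha\ge0$ and $\cosh\alpha=2a/\ell-1$. Let $\ell$ be the measure of $[0,a]\setminus W_\nu$. If $\ell>0$, then $|p_j(0)|\le n^2e^{j\alpha}$ for all $j$, and \eqref{eq:traces} yields $t^2\le e^\alpha$. Hence $2a/\ell-1\ge(t^2+t^{-2})/2$, that is, $\ell\le(1-c)a$. Thus $W_\nu\cap[0,a]$ has measure at least $ca$. Since $s^{m-1}$ is nondecreasing,
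\begin{equation}\label{eq:density}
\int_{W_\nu\cap[0,a]}s^{m-1}ds\ \ge\ \int_0^{ca}s^{m-1}ds=c^m\int_0^as^{m-1}ds\qquad\text{for all }a>0 .
\end{equation}

Let $\varphi$ be the standard normal density on $\R^{2m}$, and let $h(w)=\min\{\varphi(y_0+w),\varphi(y_0-w)\}$. This function is even, decreases along each ray from the origin, and has integral $2\bQ(\|y_0\|)$. In the coordinates $w=\sqrt s\,\nu$, Lebesgue measure is $\frac12s^{m-1}ds\,d\nu$. Applying \eqref{eq:density} to the superlevel sets of $h$ on each ray gives $\int_{V\cup(-V)}h\ge c^m\int h$. Consequently,
\[
\bP[\rho(M(g))\ge1]\ge\int_Vh\ge\frac12\int_{V\cup(-V)}h\ge c^m\,\bQ(\|y_0\|).\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}[Bounds on the probability of instability]\label{thm:main}
Let $\Acl\in\R^{n\times n}$ and $B\in\R^{n\times m}$, let $L:\R^d\to\R^{m\times n}$ be linear, and let $\wAcl$ and $r_t$ be as in \eqref{eq:model} and \eqref{eq:radius}. Then, for every $t>1$,
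\begin{equation}\label{eq:main}
\Big(\frac{t^2-1}{t^2+1}\Big)^{2m}\bQ(r_t)\ \le\ \bP\big[\rho(\wAcl)\ge1\big]\ \le\ n\,e^{-\Psi_m(r_1)} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{(Upper bound)} The case $r_1=0$ is trivial. Fix $0<r<r_1$. By compactness, there is $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:ball}
\rho(\cA(y))<\alpha\qquad\text{for all }\|y\|\le r .
\end{equation}
We first show that, if $L$ is onto, then \eqref{eq:ball} implies
\begin{equation}\label{eq:onto}
\bP[\rho(\cA(g))>\alpha]\le ne^{-\Psi_m(r)} .
\end{equation}

We describe eigenvectors by their input directions, as is customary in eigenstructure assignment (see also \citealp{KP20}). For $|\lambda|>\alpha$, let $G(\lambda)=(\lambda I-\Acl)^{-1}B$, which exists by \eqref{eq:ball}. If $\cA(y)x=\lambda x$ and $x\ne0$, then $u=L(y)x$ satisfies $x=G(\lambda)u$. Hence $u\neq0$ and
\begin{equation}\label{eq:eig}
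L(y)G(\lambda)u=u .
\end{equation}
Conversely, a nonzero solution $u$ of \eqref{eq:eig} gives the eigenvector $G(\lambda)u$ with eigenvalue $\lambda$. If $\lambda$ is real, we can choose $x$ and $u$ real. If $\lambda$ is not real, the real and imaginary parts of every eigenvector are linearly independent, because $\cA(y)$ is real.

For $j=1,\dots,m$, consider the pairs $\theta=(\lambda,u)$ with $|\lambda|>\alpha$, $u_1=\dots=u_{j-1}=0$ and $u_j=1$. Let $\Theta_1^j$ consist of the real pairs with $G(\lambda)u\ne0$. Let $\Theta_2^j$ consist of the pairs with $\lambda\notin\R$ for which the real and imaginary parts of $G(\lambda)u$ are linearly independent. Every eigenvalue of modulus greater than $\alpha$ gives a solution of \eqref{eq:eig} in one of these sets. For $\beta\in\{1,2\}$, the free coordinates identify $\Theta_\beta^j$ with an open subset of $\R^{\beta(m-j+1)}$. On this set, \eqref{eq:eig} is a smooth system $P(\theta)y=b(\theta)$ of $\beta m$ real equations. The matrix $P(\theta)$ has rank $\beta m$, because $L$ is onto and a real matrix can take arbitrary values on $\beta$ independent vectors.

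For $j\ge2$, the solutions $(y,\theta)$ form a manifold of dimension $d-\beta(j-1)<d$, whose projection to $\R^d$ is a null set. So it suffices to consider $j=1$. Let $N_\beta(y)$ be the number of solutions in $\Theta_\beta^1$. By Lemma~\ref{lem:compare}, these solutions are isolated for almost every $y$. For fixed $\lambda$, the solutions $u$ with $u_1=1$ form an affine space, which must then be a single point. Distinct solutions therefore correspond to distinct eigenvalues, and
\[
\mathbf 1\{\rho(\cA(y))>\alpha\}\le N_1(y)+N_2(y)\le n\qquad\text{for almost every }y .
\]
By \eqref{eq:ball}, both counts vanish for $\|y\|<r$. Apply Lemma~\ref{lem:compare} with $k=m$ and with $k=2m$, using the same $\tau$. Since $g/\xi$ has a density,
\[
\bP[\rho(\cA(g))>\alpha]\le e^{2m\tau-\frac{r^2}2\tanh\tau}\,\bE\big[N_1(g/\xi)+N_2(g/\xi)\big]\le n\,e^{2m\tau-\frac{r^2}2\tanh\tau}.
\]
Optimizing over $\tau$ by \eqref{eq:psi} proves \eqref{eq:onto}.

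For general $L$, consider $L_\varepsilon(y,E)=L(y)+\varepsilon E$, where $E\in\R^{m\times n}$ and the squared norm of $(y,E)$ is $\|y\|^2+\|E\|_F^2$. This map is onto. By uniform continuity, the enlarged family satisfies \eqref{eq:ball} for all small $\varepsilon>0$. Let $W\in\R^{m\times n}$ have independent standard normal entries, independent of $g$. Fatou's lemma and \eqref{eq:onto} give
\[
\bP[\rho(\cA(g))\ge1]\le\liminf_{\varepsilon\to0}\bP[\rho(\cA(g)+\varepsilon BW)>\alpha]\le ne^{-\Psi_m(r)} .
\]
The upper bound follows by letting $r$ increase to $r_1$.

\emph{(Lower bound)} Assume $r_t<\infty$. By adding coordinates on which $L$ does not depend, we may assume $d\ge2m$. Choose $y_*$ with $\|y_*\|=r_t$ and an eigenpair $\cA(y_*)x=\lambda x$ with $|\lambda|\ge t$. The condition $L(w)x=0$ consists of at most $2m$ real linear equations. It therefore holds on some subspace $\mathcal K\subseteq\R^d$ of codimension exactly $2m$, and $\cA(y)x=\lambda x$ for every $y\in y_*+\mathcal K$.

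Let $y_0$ be the projection of $y_*$ onto $\mathcal K^\perp$, so that $\|y_0\|\le r_t$. Condition on the component $w$ of $g$ in $\mathcal K$. The other component is standard normal on $\mathcal K^\perp\cong\R^{2m}$, and $M(y)=\cA(w+y)$ satisfies $\rho(M(y_0))\ge t$. Lemma~\ref{lem:remez} gives the lower bound conditionally on every $w$, and we average over $w$.
\end{proof}

Theorem~\ref{thm:main} relates random corruption to adversarial corruption. Let $\bar\rho(r)=\max_{\|y\|\le r}\rho(\cA(y))$ be the largest spectral radius that an adversary with budget $r$ can produce. For $r\ge0$ and $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:quantile}
\bP\big[\rho(\wAcl)>\bar\rho(r)\big]\le ne^{-\Psi_m(r)},
\qquad
\bP\Big[\rho(\wAcl)\ge\frac{\bar\rho(r)}{1+\varepsilon}\Big]\ge\Big(\frac\varepsilon2\Big)^{2m}\bQ(r).
\end{equation}
For the first inequality, apply the theorem to $\cA/c$ and let $c$ decrease to $\bar\rho(r)$. For the second, which is trivial if $\bar\rho(r)=0$, take $t=1+\varepsilon$ and $c=\bar\rho(r)/t$. By \eqref{eq:psibounds}, both right-hand sides equal $\exp(-(1+o(1))r^2/2)$ when $r^2/(m\log(2/\varepsilon)+\log n)\to\infty$, uniformly over all systems. The number of corrupted entries and the non-normality of $\Acl$ matter only through $\bar\rho$.

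The choice $\Acl=0$ and $B=I$ gives a statement about an arbitrary centered real Gaussian $n\times n$ matrix $L(g)$: with probability at least $1-\delta$,
\[
\rho(L(g))\le\Big(2\sqrt n+\sqrt{2\log(n/\delta)}\Big)\max_{\|y\|=1}\rho(L(y)).
\]
The next result shows that the function $\Psi_m$ and the factor $n$ in \eqref{eq:main} are the correct ones.

\begin{theorem}[Optimality of the upper bound]\label{thm:sharp}
Let $n\ge2m$ and $r\ge2\sqrt m$. Let $p^*$ be the supremum of $\bP[\rho(\wAcl)\ge1]$ over all $d$ and all triples $(\Acl,B,L)$ with $n$ states, $m$ inputs and $r_1\ge r$. Then
\[
1-\exp\Big(-\frac{ne^{-\Psi_m(r)}}{66\,r^4}\Big)\ \le\ p^*\ \le\ \min\{1,ne^{-\Psi_m(r)}\}.
\]
In particular, the right-hand side is at most $105\,r^4p^*$.
\end{theorem}

\begin{proof}
The second inequality is Theorem~\ref{thm:main}. For the first, we build a system with many lightly damped resonances, each perturbed by its own Hermitian Gaussian matrix.

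\emph{(Construction)} Let $k=\lfloor n/(2m)\rfloor\ge n/(4m)$. Fix $r'>r$, a small $\varepsilon>0$, and distinct $\omega_1,\dots,\omega_k\in(0,\pi)$. Identify $y\in\R^{km^2}$ linearly with Hermitian $m\times m$ matrices $H_1,\dots,H_k$, so that $\|y\|^2=\sum_j\|H_j\|_F^2$. Take states $x_1,\dots,x_k\in\C^m\cong\R^{2m}$ and an input $u\in\R^m$. Define $(\Acl,B)$ and $L$ by
\[
x_j^+=e^{i\omega_j}\big((1-\varepsilon)x_j+u\big),\qquad L(y)x=\frac{2\varepsilon}{r'}\sum_{j=1}^k\operatorname{Re}(H_jx_j).
\]
The other $n-2mk$ states are decoupled and have zero dynamics, so we ignore them.

In the coordinates $(x_j,\bar x_j)$, we have $\cA(y)=D(I+\varepsilon S(y))$. Here $D$ is block diagonal with blocks $e^{\pm i\omega_j}I_m$, and $S(y)$ is affine in $y$, with diagonal blocks $H_j/r'-I$ and $\bar H_j/r'-I$. The numbers $e^{\pm i\omega_j}$ are distinct, so a similarity of the form $I+\varepsilon T(y)$ removes the off-diagonal blocks up to an error $O(\varepsilon^2)$. The remaining block-diagonal matrix is normal, so this error moves its eigenvalues by $O(\varepsilon^2)$. Thus, uniformly for bounded $y$,
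\[
\rho(\cA(y))=1+\varepsilon\Big(\max_j\frac{\lambda_{\max}(H_j)}{r'}-1\Big)+O(\varepsilon^2).
\]
Since $\lambda_{\max}(H_j)\le\|y\|$, we have $r_1\ge r$ for small $\varepsilon$. Let $\varepsilon\to0$, using Fatou's lemma, and then let $r'$ decrease to $r$. This gives
\begin{equation}\label{eq:gue}
p^*\ge1-\bP[\lambda_{\max}(H)\le r]^k,
\end{equation}
where $H$ is drawn from the $m\times m$ Gaussian unitary ensemble, with density proportional to $e^{-\tr H^2/2}$.

\emph{(Tail estimate)} Define the Hermite polynomials by $h_0=1$, $h_1(s)=s$ and $h_{j+1}=sh_j-jh_{j-1}$. The functions $\psi_j(s)=h_j(s)e^{-s^2/4}/(j!\sqrt{2\pi})^{1/2}$ are orthonormal, and
\[
\bP[\lambda_{\max}(H)\le r]=\det\Big[\int_{-\infty}^r\psi_j\psi_l\Big]_{j,l=0}^{m-1}
\]
\citep[Section 3.2]{AGZ10}. By Hadamard's inequality, this determinant is at most $1-\Gamma$, where $\Gamma=\int_r^\infty\psi_{m-1}^2$.

Fix $s=2\sqrt m\cosh\tau$ with $\tau\ge0$, and let $a(l)=(s+\sqrt{s^2-4l})/2$ for $l\in[0,m]$. This function is decreasing, with $a(0)=s$ and $a(l)=s-l/a(l)$. Induction in the recurrence gives $h_{j+1}(s)/h_j(s)\ge a(j)$ for $0\le j<m$. Hence
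\[
s\,h_{m-1}(s)\ge\prod_{j=0}^{m-1}a(j)\ge\exp\int_0^m\log a(l)\,dl .
\]
Integration by parts, with $l=a(s-a)$ and $a(m)=\sqrt m\,e^\tau$, yields
\[
2\int_0^m\log a(l)\,dl=m\log m+2m\tau+me^{-2\tau}=m\log\frac me+\frac{s^2}2-\Psi_m(s).
\]
Together with $(m-1)!\le e\,m^{-1/2}(m/e)^m$, this shows that
\[
\psi_{m-1}(s)^2\ge\frac{\sqrt m}{e\sqrt{2\pi}\,s^2}\,e^{-\Psi_m(s)} .
\]
Since $r\ge2$, every $s\in[r,r+1/r]$ satisfies $s\le5r/4$ and $\Psi_m(s)-\Psi_m(r)\le(s^2-r^2)/2\le9/8$. Integrating over this interval gives $\Gamma\ge\sqrt m\,e^{-\Psi_m(r)}/(33r^3)$. Using $k\ge n/(4m)$ and $\sqrt m\le r/2$, we obtain $k\Gamma\ge ne^{-\Psi_m(r)}/(66r^4)$. By \eqref{eq:gue}, $p^*\ge1-e^{-k\Gamma}$, as claimed. The last assertion follows from $1-e^{-b}\ge(1-e^{-1})\min\{1,b\}$ for $b\ge0$.
\end{proof}

The derivation of \eqref{eq:gue} is valid for every $r>0$. If $r=c\sqrt m$ with fixed $c<2$, Wigner's semicircle law then gives $p^*\to1$ as $m\to\infty$. So the constant in the threshold $2\sqrt m$ cannot be lowered. Theorem~\ref{thm:sharp} concerns the full model of Section~\ref{sec:setup}, in which $F$ is arbitrary. A particular design algorithm may admit better bounds.

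The lower bound in \eqref{eq:main} is meant for rare events and never exceeds $1/2$. The next result covers large noise.

\begin{theorem}[Convergence rate for large noise]\label{thm:rate}
Let $\gamma=\max_{\|y\|=1}\rho(BL(y))$, and assume $\gamma>0$. Then $\bP[\rho(\wAcl)\ge1]\ge2\bQ(2/\gamma)$.
\end{theorem}

\begin{proof}
Let $\nu$ attain the maximum, and condition on the component $w$ of $g$ orthogonal to $\nu$. Let $S=\{s\in\R:\rho(\cA(w+s\nu))<1\}$. The polynomial $\tr[\cA(w+s\nu)^j]$ has degree at most $j$ and modulus at most $n$ on $S$. Its coefficient of $s^j$ is $c_j=\tr[(BL(\nu))^j]$. By a theorem of \citet{Pol28}, the real set on which a monic polynomial of degree $j$ has modulus at most $b$ has measure at most $4b^{1/j}$. So $S$ has measure at most $4(n/|c_j|)^{1/j}$ whenever $c_j\ne0$, and hence at most $4/\gamma$ by \eqref{eq:traces}. Among sets of this measure, $[-2/\gamma,2/\gamma]$ has the largest Gaussian probability.
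\end{proof}

For independent entries, let $\underline v=\sum_i\sigma_i^2[\tr(BJ_i)]^2$. The convergence rate in \citet[Theorem 3]{AAKP20} is derived from the lower bound $2\bQ(2n/\sqrt{\underline v})$. Since $\gamma\ge\sqrt{\underline v}/n$, Theorem~\ref{thm:rate} is always at least as strong as that bound, and it can be informative even when all the traces vanish. Section~\ref{sec:examples} shows that the constant in $2/\gamma$ is optimal.

To close this section, we combine the two sides of Theorem~\ref{thm:main} to treat the controller that the algorithm actually returns.

\begin{corollary}[Nonlinear design map]\label{cor:nonlinear}
Assume (A1) and (A2). For $\eta>0$ and $\alpha\in(0,1)$, let
\[
\hat r=\inf\Big\{\big(\|y\|^2+\|E\|_F^2\big)^{1/2}: y\in\R^d,\ E\in\R^{m\times n},\ \rho(\cA(y)+\eta BE)\ge\alpha\Big\}.
\]
Then, with $R$ as in \eqref{eq:taylor},
\[
\bP\big[\rho(A+BF(U,X+Z))\ge1\big]\le\bP\big[\|R(Z)\|_F>\eta\big]+7n\Big(\frac{1+\alpha^2}{1-\alpha^2}\Big)^{2m}e^{-\Psi_m(\hat r)} .
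\]
\end{corollary}

\begin{proof}
Let $\mathcal E$ be the event that $\cA(g)+BR(Z)$ is unstable and $\|R(Z)\|_F\le\eta$. Let $W$ be an independent standard normal $m\times n$ matrix. On $\mathcal E$, the family $E\mapsto(\cA(g)+\eta BE)/\alpha$ has $r_{1/\alpha}\le1$. Apply the lower bound in \eqref{eq:main} conditionally on $g$, and the upper bound jointly in $(g,W)$. This gives
\[
\Big(\frac{1-\alpha^2}{1+\alpha^2}\Big)^{2m}\bQ(1)\,\bP[\mathcal E]\le\bP[\rho(\cA(g)+\eta BW)\ge\alpha]\le ne^{-\Psi_m(\hat r)},
\]
and the claim follows from $\bQ(1)>1/7$.
\end{proof}

\begin{remark}[Comparison with the earlier bounds]\label{rem:compare}
Let the entries $z_i$ be independent, and let $\Acl$ be stable and diagonalizable, with an eigenvector matrix of condition number $\kappa$. Set $M_i=\sigma_iBJ_i$, $\overline v=\max\{\|\sum_iM_iM_i^{\mathsf T}\|,\|\sum_iM_i^{\mathsf T}M_i\|\}$, and
\[
r_-=\frac{1-\rho(\Acl)}{\kappa\sqrt{\overline v}},\qquad r_+=\frac{n-|\tr\Acl|}{\sqrt{\underline v}} .
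\]
The proof of \citet[Theorem 2]{AAKP20} gives the upper bound $2ne^{-r_-^2/2}$ and a lower bound that lies between $\bQ(r_+)$ and $2\bQ(r_+)$. We always have $r_-\le r_1\le r_+$. The first inequality follows from the Bauer--Fike theorem and $\|BL(y)\|\le\sqrt{\overline v}\,\|y\|$, and the second from $|\tr M|\le n\rho(M)$.

By \eqref{eq:psibounds}, our upper bound is the smaller one whenever $r_1\ge r_-+2\sqrt m$. Unless $r_1=r_-$, this holds once the noise is scaled down enough. Likewise, our lower bound is the larger one for small noise whenever $r_t<r_+$ for some $t>1$. In other cases the earlier bounds can be better, for instance for diagonal perturbations with $m=n$, and the two results can be used together.

The earlier theorem is stated with $\|\Acl\|\|\Acl^{-1}\|$ in place of $\kappa$, and in that form its upper bound can fail. Let $n=2k$, $\Acl e_j=2e_{j+1}$ for $j\le k$, and $\Acl e_j=e_{j+1}/8$ for $j>k$, where the $e_j$ are the standard basis vectors and $e_{n+1}=e_1$. The eigenvalues are distinct, $\rho(\Acl)=1/2$, and $\|\Acl\|\|\Acl^{-1}\|=16$. For the scalar perturbation $2^{-k}g\,e_1e_{k+1}^{\mathsf T}$, we have $\det(I-\wAcl)=1-4^{-k}-g$. The probability of instability is thus at least $\bQ(1)$, whereas the stated bound $4k\exp(-4^k/2048)$ tends to zero.
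\end{remark}

\begin{remark}[The margin $t>1$ is necessary]
No positive lower bound holds in terms of $n$, $m$ and $r_1$ alone. For $0<a\le1/2$ and $y\in\R$, let
\[
\cA(y)=\begin{bmatrix}0&-1+a(y-1)\\ 1+a(y-1)&0\end{bmatrix},\qquad\text{so that}\qquad\rho(\cA(y))=|1-a^2(y-1)^2|^{1/2}.
\]
This matrix is unstable exactly when $y=1$ or $|y-1|\ge\sqrt2/a$. Thus $r_1=1$, while the probability of instability tends to zero with $a$.
\end{remark}

\begin{remark}[Evaluating the radii]
If $\rho(\Acl)<1$, then $r_t$ is the least norm of a solution $y$ of the linear equations \eqref{eq:eig}, minimized over $|\lambda|=t$ and over the direction of $u$. This search has $2m-1$ real parameters, and it is a frequency sweep when $m=1$. It is nonconvex, and we do not claim an efficient algorithm for general $m$. However, \eqref{eq:main} remains valid with any lower estimate of $r_1$ and any upper estimate of $r_t$. Like the parameters in Remark~\ref{rem:compare}, the radii depend on the plant.
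\end{remark}

\section{Illustrative examples}\label{sec:examples}

We evaluate the bounds on a lightly damped delay line whose feedback taps are perturbed symmetrically. Let $n=2d$, $a\in(0,1)$, $\sigma>0$, and $y=(y_0,\dots,y_{d-1})$. Let $\cA(y)$ be $a$ times the companion matrix of
\[
p_y(w)=w^{2d}+1-\frac\sigma2\sum_{j=0}^{d-1}y_j\big(w^{d+j}+w^{d-j}\big).
\]
Only one row depends on $y$, so $m=1$. The nominal matrix is $a$ times an orthogonal matrix, so both condition numbers in Remark~\ref{rem:compare} equal one.

For $w=e^{i\theta}$, we have $w^{-d}p_y(w)=2\cos d\theta-\sigma\sum_jy_j\cos j\theta$. If $\sigma\sqrt d\,\|y\|<2$, this function alternates in sign at $\theta=0,\pi/d,\dots,\pi$. All $2d$ roots of $p_y$ then lie on the unit circle, and $\rho(\cA(y))=a$. On the other hand, let $\beta=\log(t/a)$. Then $t$ is an eigenvalue of $\cA(y)$ when $\sigma\sum_jy_j\cosh j\beta=2\cosh d\beta$. It follows that
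\[
\frac2{\sigma\sqrt d}\le r_1\le r_t\le\frac{2\cosh(d\log(t/a))}{\sigma\sqrt d}.
\]

Take $n=1000$, $\sigma^2=1/12500$, and any $a\in[1-10^{-5},1)$. With $t=1+10^{-4}$, we get $10\le r_1\le r_t\le10.02$. Theorem~\ref{thm:main} and \eqref{eq:psibounds} give
\[
6\cdot10^{-32}\le\bP[\rho(\wAcl)\ge1]\le6\cdot10^{-17}.
\]
Here the upper bound of \citet{AAKP20} exceeds one, and their lower bound is less than $10^{-10^{10}}$. The bound $\bP[\|g\|\ge r_1]$ exceeds $0.99$, because $g$ has $500$ coordinates. The small-gain test also fails with probability tending to one as $a\to1$. Indeed, the loop gain is $1-p_g(\lambda/a)/p_0(\lambda/a)$, which diverges almost surely at $\lambda=e^{i\pi/n}$.

Finally, take $d=1$. The characteristic polynomial of $\cA(y)$ is $\lambda^2-a\sigma y\lambda+a^2$, and $\gamma=a\sigma$. The probability of instability is exactly $2\bQ((1+a^2)/\gamma)$. For fixed $\gamma$, it tends to the bound of Theorem~\ref{thm:rate} as $a\to1$.

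\section{Conclusion}

For linearized data-driven controllers under Gaussian corruption, we bounded the probability of instability from above by a function of the stability radius, and from below by a function of the radius at any level $t>1$. A radius of $2\sqrt m+\sqrt{2\log(n/\delta)}$ standard deviations suffices for a failure probability of at most $\delta$, however many entries are corrupted. For $n\ge2m$ and $r_1\ge2\sqrt m$, the upper bound, capped at one, is optimal in the worst case up to a factor $O(r_1^4)$. It remains open to remove this factor, to treat non-Gaussian corruption, and to bound the remainder in Corollary~\ref{cor:nonlinear} for specific design algorithms.

\end{document}
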